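# HOW MANY KNOTS CAN A CONDITIONAL GROWTH CHART USE?

Claude

*Autonomous unpublished manuscript*

The global model for conditional growth charts is a quantile regression on a spline in age and on earlier measurements of the same subject. Wei and He justified its rank score test for $o(n^{1/4})$ knots, where $n$ is the number of subjects. We study how far this upper limit can be raised when the errors are i.i.d., the visit times are exogenous, and moment and smoothness conditions hold. For any dependence among the visit times, the test and the coefficient estimate keep their usual limits with $o(n^{1/2}/\log n)$ knots. If any visit can be missed, and the conditional density of one visit time given the others has tail index $\gamma\in(0,1)$, the limit rises to $o(n^{(1+\gamma)/2})$. This limit is exact. For every $\gamma$ and every spline order, we give an example in which the chi-square approximation fails with $n^{(1+\gamma)/2}$ knots, and the Type I error tends to one at any larger exponent below one.

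**1. Introduction.** A conditional growth chart places a child's measurement among those of children with a similar history. In the global model of Wei and He [20], each conditional quantile is a smooth function of age plus a linear function of earlier measurements and other covariates. The smooth function is fitted by a regression spline, and a rank score test [13] decides which covariates belong in the chart. With $n$ subjects, $k$ knots and $r>2$ derivatives, Theorem 4.1 of [20] gives a chi-square limit when $n^{1/(4r)}\ll k\ll n^{1/4}$. Wei and He concluded that the choice of $k$ matters little for the test. Carroll and Ruppert [5] objected that the theory of unpenalized splines allows very few knots, and asked what could be said about more flexible smoothers.

Quantile regression with a growing basis has since been studied by many authors; see, for example, [3, 7, 19]. Cattaneo, Feng and Shigida [6] obtained uniform rates for splines with independent data when $k^2/n\to0$, up to logarithms. In panels with individual intercepts, Galvao, Gu and Volgushev [12] allowed the number of intercepts to approach the square root of the sample size, and the bias in that model is analyzed in [1, 9]. For a given slope, those intercepts are fitted separately. Spline coefficients are linked to one another, and each of them pools many subjects.

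The lagged measurement creates a further difficulty. An earlier error enters both the current regressor and the fitted spline, which produces a bias of the type found by Nickell [17]. Mikusheva, Sølvsten and Jing [15] gave its general form for least squares with clustered data. For a growth chart, the size of this bias depends on how often two visits of one subject fall close together.

In this paper we find the resulting limit on $k$, for i.i.d. errors and exogenous visit times. Without any restriction on the dependence among visit times, the exponent $1/4$ can be raised to $1/2$ and no further. When visits can be missed, every exponent between $1/2$ and $1$ is the exact limit for a natural class of visit processes. To our knowledge, neither validity beyond $n^{1/2}$ knots nor a matching counterexample was previously available for spline quantile regression with lagged responses. The argument beyond $n^{1/2}$ uses the fact that the spline fit does not know which measurements belong to the same subject.

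Section 2 sets up the model. Section 3 gives the sufficient conditions, and Section 4 shows that they are sharp. Section 5 treats arbitrary smoothers. Limitations are discussed in Section 6, and Section 7 contains the proofs.

**2. The global model.** A subject has a baseline measurement $Y_0$ at time $0$ and $M$ planned visits at times $\mathbf t=(t_1,\dots,t_M)\in(0,1]^M$, where $M$ is fixed. The labels need not follow the order of time. Let $A_j=1$ if visit $j$ is attended, and $A_j=0$ otherwise. At the attended visits, taken in order of time with ties broken by label,

$$Y_j=g(t_j)+x_j^\top\beta_0+e_j,\qquad x_j=(Y_j^-,\,D_jY_j^-,\,X_j^\top)^\top. \tag{2.1}$$

Here $Y_j^-$ is the preceding measurement, $D_j$ is the time since it was taken, and $X_j$ holds other covariates. This is model (2.1) of [20] with one lag. Any subvector of $x_j$ may be used instead. We index subjects by $i$, and $\sum_{ij}$ runs over attended visits.

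Let $\mathcal S$ be the space of splines of fixed order $d\ge1$ with simple knots, on $k$ intervals with lengths between $c/k$ and $C/k$. Fix $\tau\in(0,1)$, and let $\psi(u)=\tau-I\{u<0\}$ and $\rho(u)=u\psi(u)$. The estimate $\hat\beta$ is obtained by minimizing

$$\sum_{ij}\rho\big(Y_{ij}-s(t_{ij})-x_{ij}^\top\beta\big)\quad\text{over } s\in\mathcal S \text{ and } \beta. \tag{2.2}$$

To test $H_0:\beta_{01}=0$ for a $q$-dimensional subvector, we minimize (2.2) under $H_0$. The optimality condition supplies *regression rank scores* $a_{ij}\in[\tau-1,\tau]$. They equal $\psi$ of the residual wherever the residual is nonzero, and they are orthogonal to the null design. Let $\hat x_{ij}$ be the least squares residuals of the tested regressors on the null design, and define

$$S_n=n^{-1/2}\sum_{ij}\hat x_{ij}a_{ij},\qquad V_n=\frac{\tau(1-\tau)}n\sum_{ij}\hat x_{ij}\hat x_{ij}^\top,\qquad T_n=S_n^\top V_n^{-1}S_n.$$

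In [20] the score is $\psi$ of the residual at zero residuals as well. We call that version $T_n^s$. If the null fit is not unique, $T_n^s$ uses the fit with the shortest coefficient vector.

**3. Large sample properties.** We write $a_n\ll b_n$ for $a_n/b_n\to0$, and $a_n\asymp b_n$ when the ratio is bounded away from zero and infinity. The distribution of a subject does not depend on $n$.

ASSUMPTION 1. Subjects are i.i.d. Within a subject, $\mathbf t$, $A=(A_1,\dots,A_M)$, an auxiliary variable $U$ and $e_1,\dots,e_M$ are independent. The variables $Y_0$ and $X_j$ are functions of $(\mathbf t,A,U)$ with bounded conditional fourth moments given $(\mathbf t,A)$.

ASSUMPTION 2. The errors have a common distribution $F$ with $F(0)=\tau$ and a finite fourth moment. Its density $f$ satisfies $f_0=f(0)>0$, and $\sqrt f$ has a continuous, square-integrable derivative.

ASSUMPTION 3. Each $t_j$ has a bounded density $p_j$, and $p=\sum_jP(A_j=1)p_j$ is bounded away from zero.

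Let $\eta(t)$ be the mean regressor among attended visits at time $t$, and put $v_j=x_j-\eta(t_j)$. Thus $E\sum_jA_jv_j\varphi(t_j)=0$ for all bounded $\varphi$.

ASSUMPTION 4. The functions $g$ and $\eta$ have bounded $r$th derivatives, where $1\le r\le d$. The matrix $\Omega=E\sum_jA_jv_jv_j^\top$ is positive definite.

The last assumption is used only to go beyond $n^{1/2}/\log n$ knots.

ASSUMPTION 5. Every attendance pattern in $\{0,1\}^M$ has positive probability. Each $t_j$ has a conditional density $p_j(\cdot\mid\mathbf t_{-j})$ given the other planned times.

Under Assumption 5, let

$$\Lambda=\max_j\,p_j(t_j\mid\mathbf t_{-j}).$$

This variable is large when one visit time can be predicted accurately from the others, as with a prompt repeat visit.

THEOREM 3.1. *Suppose that Assumptions 1–4 hold, that $k\gg n^{1/(4r)}$, and that one of the following is true:*

(a) *$k\ll n^{1/2}/\log n$;*

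(b) *Assumption 5 holds, $P(\Lambda>L)=O(L^{-\gamma})$ for some $\gamma\in(0,1)$, and $k\ll n^{(1+\gamma)/2}$;*

(c) *Assumption 5 holds, $E\Lambda<\infty$, and $k\ll n/\log n$.*

*Then*

$$\sqrt n(\hat\beta-\beta_0)\to N\big(0,\tau(1-\tau)f_0^{-2}\Omega^{-1}\big), \tag{3.1}$$

*and $T_n\to\chi^2_q$ under $H_0$. The same limit holds for $T_n^s$ if $H_0$ specifies all of $\beta_0$, or if* (a) *holds and the regressors are bounded.*

The condition $E\Lambda<\infty$ holds, for instance, when the joint density of the planned times is bounded away from zero and infinity.

**4. Example with closely spaced visits.** Fix $\gamma\in(0,1)$ and put $\alpha=\gamma/(1+\gamma)$. Let $M=2$, let $A_1,A_2$ be independent fair coin tosses, and give $(t_1,t_2)$ the density

$$\tfrac12\alpha(\alpha+1)\,|t_1-t_2|^{\alpha-1}. \tag{4.1}$$

The gap between the visits then has the Beta$(\alpha,2)$ distribution. Take $x_j=Y_j^-$, $g=0$, $\beta_0=0$ and any $F$ satisfying Assumption 2. Let $Y_0\sim F$ be independent of everything else.

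All measurements are now i.i.d., and we test the true hypothesis of no autoregression. Since $g$ and $\eta$ are constant, there is no spline approximation error.

THEOREM 4.1. *This example satisfies Assumptions 1–5 with $r=d$, and $P(\Lambda>L)=O(L^{-\gamma})$. Suppose that $n^{1/(4d)}\ll k\le n^{1-c}$ for some $c>0$. The following statements hold for $T_n$, and equally for $T_n^s$.*

(i) *Each of* (3.1) *and $T_n\to\chi_1^2$ holds if and only if $k\ll n^{(1+\gamma)/2}$.*

(ii) *If $k\asymp n^{(1+\gamma)/2}$, every subsequential limit of $T_n$ is chi-square with a positive noncentrality parameter.*

(iii) *If $k\gg n^{(1+\gamma)/2}$, then $T_n\to\infty$ and $\sqrt n\hat\beta\to-\infty$ in probability.*

The upper limit in Theorem 3.1(b) is therefore exact, with no logarithmic gap. Letting $\gamma\downarrow0$ shows that the exponent $1/2$ in part (a) cannot be increased. Since $F$ may have compact support, bounded measurements do not help.

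An informal count explains the threshold. About $nk^{-\alpha}$ subjects have two visits within one knot spacing. For each of them, the earlier error moves the fit at the later visit by about $k/n$. The total bias is of order $k^{1-\alpha}$, which reaches $\sqrt n$ at $k=n^{(1+\gamma)/2}$. The main work is to show that the nonlinear part of the fit does not change this count.

**5. Other smoothers.** Let $\hat g$ be any curve computed measurably from the unordered pairs $(t_{ij},Y_{ij}-x_{ij}^\top\beta_0)$, without subject labels. We call it *consistent* if $n^{-1}\sum_{ij}\min\{1,|\hat g-g|(t_{ij})\}\to0$ in probability. The effect of using $\hat g$ in the centered score is

$$\mathcal E_n=n^{-1/2}\sum_{ij}v_{ij}\big\{\psi(Y_{ij}-x_{ij}^\top\beta_0-\hat g(t_{ij}))-\psi(e_{ij})\big\}.$$

THEOREM 5.1. (i) *Under Assumptions 1–5, if $E\Lambda<\infty$, then $\mathcal E_n=o_p(1)$ for every consistent $\hat g$.*

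(ii) *Let $(t_1,t_2)$ have density $h(t_1-t_2)$, where $h$ is an even density on the circle $\mathbb R/\mathbb Z$, so that $E\Lambda=\int h^2$. If $\int h^2=\infty$, there is a model with these visit times satisfying Assumptions 1–5, and a consistent $\hat g$, for which $\mathcal E_n$ is not bounded in probability.*

Part (i) needs no sample splitting, entropy bound or rate of convergence. It applies to any consistent smoothing spline or free-knot spline that ignores the labels. Square integrability plays a related role in the broken sample problem [2], which suggested this result.

**6. Further discussion.**

6.1. *Scope of the assumptions.* Section 4 of [20] also works with i.i.d. errors, but our conditions on the error density and the visit process are additional. We do not treat heteroscedastic errors or visits scheduled in response to earlier errors. Designs with no missed visits, or with exactly fixed gaps, are covered only by Theorem 3.1(a). We do not know whether the logarithms in (a) and (c) can be removed.

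6.2. *Scope of the conclusions.* Theorem 4.1 limits the estimate and test of [20]; it is not a lower bound for all procedures. Theorem 5.1 uses the true centering $\eta$, so a test built on another smoother must still control the error in estimating $\eta$.

**7. Technical proofs.** Constants $c,C$ do not depend on $n$, and $n$ is taken large. For functions, $\|\cdot\|$ is the supremum norm. Vector sums are treated one coordinate at a time. We write $\omega=(\mathbf t,A,U,e_1,\dots,e_M)$. By (2.1), $x_j$ involves only errors from earlier visits, and $E(|x_j|^4\mid\mathbf t,A)\le C$.

7.1. *Proof of Theorem 3.1.* Put

$$\varepsilon=\frac{k\log n}{n},\qquad\delta=\varepsilon^{1/2}+k^{-r},\qquad\zeta=\varepsilon^{3/4}+k^{-r}.$$

These tend to zero, and $(\varepsilon\delta)^{1/2}+\delta^2\le C\zeta$.

Let $B=(B_\nu)$ be the B-spline basis that sums to one, and let $\Gamma=\int BB^\top p$. The eigenvalues of $\Gamma$ are of order $1/k$, and $g$ and $\eta$ lie within $Ck^{-r}$ of $\mathcal S$ in supremum norm [10]. The inverse of a banded positive definite matrix with bounded condition number decays geometrically away from the diagonal [11]. Hence the absolute row sums of $\Gamma^{-1}$ are at most $Ck$, and

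$$K(s,t)=B(s)^\top\Gamma^{-1}B(t)\quad\text{satisfies}\quad|K(s,t)|\le Ck\,e^{-ck|s-t|}. \tag{7.1}$$

The projection $\mathcal K\varphi=\int K(\cdot,t)\varphi(t)p(t)\,dt$ onto $\mathcal S$ is thus bounded in supremum norm, and $\|\mathcal Kg-g\|\le Ck^{-r}$.

A *cloud* $\mathcal C$ is a finite multiset of points $z=(t,e)$. Let $\mathcal C_n$ consist of the points $z_{ij}=(t_{ij},e_{ij})$ at attended visits. A *neighbor* is any cloud obtained from $\mathcal C_n$ by at most $2M$ insertions or deletions.

For a cloud $\mathcal C$, let $s_{\mathcal C}$ be the minimizer of $\sum_{\mathcal C}\rho(g(t)+e-s(t))$ over $\mathcal S$ with the shortest coefficient vector. Put

$$\Delta_{\mathcal C}=s_{\mathcal C}-g,\qquad \ell_{\mathcal C}=n^{-1}\sum_{\mathcal C}K(\cdot,t)\psi(e).$$

Let $\Pi$ be the least squares projection onto splines at the times in $\mathcal C$. We let $a(z;\mathcal C)$ denote either the shortest rank score vector of this fit, or the vector $(I-\Pi)\psi(e-\Delta_{\mathcal C}(t))$. Both are orthogonal to $\mathcal S$.

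LEMMA 7.1. *There are events $\mathcal G_n$ with $P(\mathcal G_n^c)\le n^{-10}$ on which, for all neighbors $\mathcal C,\mathcal C'$,*

$$\|\Delta_{\mathcal C}\|+\|\ell_{\mathcal C}\|\le C\delta,\qquad\|\tau-F(\Delta_{\mathcal C})+\ell_{\mathcal C}\|\le C\zeta, \tag{7.2}$$

$$\|\Delta_{\mathcal C}-\Delta_{\mathcal C'}\|+\|\ell_{\mathcal C}-\ell_{\mathcal C'}\|\le C\varepsilon, \tag{7.3}$$

$$|a(z;\mathcal C)-\psi(e-\Delta_{\mathcal C}(t))|\le I\{e=\Delta_{\mathcal C}(t)\}+C\varepsilon\qquad(z\in\mathcal C). \tag{7.4}$$

*Moreover, the inverse of $\hat\Gamma=n^{-1}\sum_{\mathcal C}BB^\top$ has absolute row sums at most $Ck$.*

PROOF. We use the relative Vapnik–Chervonenkis inequalities ([4], Theorem 5.1) in the following form. For $n$ i.i.d. points and a class of bounded VC dimension, with probability at least $1-n^{-13}$, the count of every set $E$ in the class differs from its mean by at most $C\{(nP(E)\log n)^{1/2}+\log n\}$.

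For each visit label and each $\nu$, apply this to the sets

$$\{B_\nu(t)>y,\ \Delta'(t)\le e<\Delta(t)\}\quad\text{and}\quad\{B_\nu(t)>0,\ e=\Delta(t)\},$$

where $y\in[0,1]$ and $\Delta,\Delta'\in(\mathcal S-g)\cup\{0\}$. The VC dimension is bounded because $\mathcal S$ has dimension less than $2d$ on the support of $B_\nu$. The first set has probability at most $C\|\Delta-\Delta'\|/k$, and the second has probability zero. Also include the sets $\{B_\nu>y\}$, $\{B_\nu>y,e<0\}$ and $\{B_\nu B_{\nu'}>y\}$. Let $\mathcal G_n$ be the event that all these bounds hold for the attended visits.

Write $\Psi(\Delta)=n^{-1}\sum_{\mathcal C_n}K(\cdot,t)\psi(e-\Delta(t))$. Integrating over $y$ and multiplying by $\Gamma^{-1}$, we obtain $\|\Psi(0)\|\le C\varepsilon^{1/2}$ and

$$\big\|\Psi(\Delta)-\Psi(\Delta')+\mathcal K\{F(\Delta)-F(\Delta')\}\big\|\le C\{(\varepsilon\|\Delta-\Delta'\|)^{1/2}+\varepsilon\}. \tag{7.5}$$

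By (7.1), $\|\ell_{\mathcal C}-\Psi(0)\|\le Ck/n$ for every neighbor.

Fix a neighbor $\mathcal C$. For $\lambda\in[0,1]$, minimize over $\Delta\in\mathcal S-g$ the function

$$\lambda\sum_{\mathcal C}\rho(e-\Delta(t))+(1-\lambda)\frac{nf_0}2\int\Delta^2p.$$

At most $C\log n$ points with $B_\nu(t)>0$ lie on the graph of $\Delta$. The subgradient condition at a minimizer therefore gives

$$\|\lambda\Psi(\Delta)-(1-\lambda)f_0\mathcal K\Delta\|\le C\varepsilon. \tag{7.6}$$

If $\|\Delta\|\le1$, combining this with (7.5) for $\Delta'=0$ yields

$$\|f_0\Delta-\lambda\Psi(0)\|\le C\{k^{-r}+(\varepsilon\|\Delta\|)^{1/2}+\varepsilon+\|\Delta\|^2\}. \tag{7.7}$$

Thus, for some $c_0>0$, no minimizer has its norm in $(C\delta,c_0]$.

For $\lambda<1$ the minimizer is unique and continuous in $\lambda$, and at $\lambda=0$ it is $\mathcal Kg-g$. Its norm is therefore at most $C\delta$ for all $\lambda<1$. A limit point as $\lambda\uparrow1$ is a minimizer for $\lambda=1$. The set of these minimizers is convex, so all of them have norm at most $C\delta$. Now (7.7) gives (7.2).

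For two neighbors, (7.5) and (7.6) with $\lambda=1$ give

$$\|\mathcal K\{F(\Delta_{\mathcal C})-F(\Delta_{\mathcal C'})\}\|\le C\{(\varepsilon\|\Delta_{\mathcal C}-\Delta_{\mathcal C'}\|)^{1/2}+\varepsilon\}.$$

Since $\Delta_{\mathcal C}-\Delta_{\mathcal C'}$ is a spline, the left side is at least $(f_0-C\delta)\|\Delta_{\mathcal C}-\Delta_{\mathcal C'}\|$. This proves (7.3).

Finally, $\hat\Gamma-\Gamma$ is banded with entries $O(\varepsilon^{1/2}/k)$, so a Neumann series bounds $\hat\Gamma^{-1}$. The subgradient condition gives $|\sum_{\mathcal C}B_\nu\psi(e-\Delta_{\mathcal C})|\le C\log n$. Hence every entry of $\Pi\psi(e-\Delta_{\mathcal C})$ is $O(\varepsilon)$. This proves (7.4) for the second score vector; for the first it holds by definition. □

We now remove the linear part of the score. Define

$$R(z;\mathcal C)=a(z;\mathcal C)-\psi(e)+\ell_{\mathcal C}(t),$$

$$R^\circ(z;\mathcal C)=\psi(e-\Delta_{\mathcal C}(t))-\psi(e)+\ell_{\mathcal C}(t),$$

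$$J(z;\mathcal C)=I\{|e-\Delta_{\mathcal C}(t)|\le C_1\varepsilon\}+C_1\varepsilon.$$

The last two make sense for $z\notin\mathcal C$. For $C_1$ large, Lemma 7.1 shows that on $\mathcal G_n$, for all neighbors,

$$|R(z;\mathcal C)-R^\circ(z;\mathcal C')|\vee|R^\circ(z;\mathcal C)-R^\circ(z;\mathcal C')|\le J(z;\mathcal C'), \tag{7.8}$$

$$|R|\vee|R^\circ|\le I\{|e|\le C\delta\}+C\delta,\qquad\Big|\int R^\circ\,dF(e)\Big|\le C\zeta. \tag{7.9}$$

On every outcome, $\int J\,dF(e)\le C\varepsilon$ and $|R|\vee|R^\circ|\le Cn$.

We call $u_1(\omega),\dots,u_M(\omega)$ *weights* if $u_j$ does not depend on $e_j$, vanishes when $A_j=0$, and satisfies $E(u_j^4\mid\mathbf t,A)\le C$. They are *centered* if $E\sum_ju_j\varphi(t_j)=0$ for all bounded $\varphi$. In the second moments of weighted sums below, $\mathcal G_n^c$ contributes $O(n^4P(\mathcal G_n^c)^{1/2})=o(1)$, which we omit.

The next lemma is a leave-out argument of the kind used in [8]. As in [12], the gain comes from bounding the mean of the remainder rather than its size.

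LEMMA 7.2. *For centered weights with $m=E\sum_j|u_j|$,*

$$\sum_{ij}u_{ij}R(z_{ij};\mathcal C_n)=O_p\big((n\delta)^{1/2}+n\varepsilon m\big).$$

PROOF. Let $\mathcal C^i$ omit subject $i$, and let $\mathcal C^{ii'}$ omit subjects $i$ and $i'$. Put $W_i=\sum_ju_{ij}R^\circ(z_{ij};\mathcal C^i)$, and define $W_i^{i'}$ in the same way from $\mathcal C^{ii'}$. On $\mathcal G_n$, the sum in the lemma differs from $\sum_iW_i$ by at most $\sum_{ij}|u_{ij}|J(z_{ij};\mathcal C^i)$. This bound has mean $O(n\varepsilon m)$, because $e_{ij}$ is independent of $(u_{ij},t_{ij},\mathcal C^i)$.

By centering, $W_i$ and $W_i^{i'}$ have conditional mean zero given all subjects other than $i$. Hence, for $i\ne i'$,

$$EW_iW_{i'}=E(W_i-W_i^{i'})(W_{i'}-W_{i'}^i). \tag{7.10}$$

On $\mathcal G_n$, the first factor is bounded by $\sum_j|u_{ij}|J(z_{ij};\mathcal C^{ii'})$, and the second by the corresponding sum for $i'$. These two bounds are independent given $\mathcal C^{ii'}$, and each has conditional mean $O(\varepsilon m)$. The cross terms thus total $O(n^2\varepsilon^2m^2)$. By (7.9), $\sum_iEW_i^2=O(n\delta)$. □

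Lemma 7.2 alone stops near $k=n^{1/2}$. To go further, we delete a visit from each of two subjects and view the deleted points as insertions into an ordinary sample. The identity below is a finite version of the Georgii–Nguyen–Zessin formula [16].

LEMMA 7.3. *Let Assumption 5 hold, and consider weights with $\sigma^2=E\sum_j\Lambda u_j^2<\infty$. There is a function $w(t,\omega)$ with*

$$\int Ew(t,\omega)^2\,dt\le C\sigma^2,\qquad\int\varphi(t)Ew(t,\omega)\,dt=E\sum_ju_j\varphi(t_j)$$

*for all bounded $\varphi$, such that, for every bounded measurable $\Phi$,*

$$E\sum_{i\ne i'}\sum_{j,l}u_{ij}u_{i'l}\Phi(z_{ij},z_{i'l};\mathcal C_n)=\iint E\Big[H(t,t')\sum_{i\ne i'}w(t,\omega_i)w(t',\omega_{i'})\Big]dt\,dt', \tag{7.11}$$

*where $H(t,t')=\iint\Phi(z,z';\mathcal C_n+z+z')\,dF(e)\,dF(e')$. For centered weights, the absolute value of* (7.11) *is at most $Cn\sigma^2(\iint EH^2)^{1/2}$.*

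PROOF. Let $\pi(\cdot)$ be the probability function of $A$, and let $A^{+j}$ be $A$ with its $j$th entry set to one. Let $\omega^{j,t}$ be $\omega$ with $A$ replaced by $A^{+j}$ and $t_j$ replaced by $t$. Define

$$w(t,\omega)=\sum_j(1-A_j)\frac{\pi(A^{+j})}{\pi(A)}\,p_j(t\mid\mathbf t_{-j})\,u_j(\omega^{j,t}).$$

Let $\xi$ be the cloud of a single subject. For bounded $\phi$,

$$E\sum_ju_j\,\phi(z_j,\xi-z_j)=\iint E\big[w(t,\omega)\,\phi((t,e),\xi)\big]\,dF(e)\,dt. \tag{7.12}$$

Indeed, in the $j$th term on the left, integrate $(t_j,e_j)$ against $p_j(t\mid\mathbf t_{-j})\,dt\,dF(e)$. Then index each pattern with $A_j=1$ by the same pattern with $A_j=0$, whose cloud is $\xi-z_j$. This gives the $j$th term on the right.

Taking $\phi=\varphi(t)$ gives the formula for $Ew$. The ratios $\pi(A^{+j})/\pi(A)$ are bounded, so the same change of variables gives $\int Ew^2\le C\sum_jE[p_j(t_j\mid\mathbf t_{-j})u_j^2]\le C\sigma^2$.

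Applying (7.12) to the independent subjects $i$ and $i'$ gives (7.11). The function $H$ is the same for every pair $(i,i')$, because a cloud carries no subject labels. For centered weights, $Ew(t,\omega)=0$ for almost all $t$, and so

$$E\Big\{\sum_{i\ne i'}w(t,\omega_i)w(t',\omega_{i'})\Big\}^2\le2n^2\,Ew(t,\omega)^2\,Ew(t',\omega)^2.$$

The Cauchy–Schwarz inequality completes the proof. □

Take $\Phi(z,z';\mathcal C)=R(z;\mathcal C)R(z';\mathcal C)$, and use (7.8) to compare each factor with $R^\circ(\cdot\,;\mathcal C_n)$. By (7.9), $|H|\le C(\zeta^2+\varepsilon\delta+\varepsilon^2)\le C\zeta^2$ on $\mathcal G_n$. Elsewhere $|H|\le Cn^2$, so $EH^2\le C\zeta^4$. The terms with $i=i'$ total $O(n\delta)$. Thus, for centered weights,

$$\sum_{ij}u_{ij}R(z_{ij};\mathcal C_n)=O_p\big((n\delta)^{1/2}+n^{1/2}\sigma\zeta\big). \tag{7.13}$$

We can now expand the score. Define

$$Z_n=n^{-1/2}\sum_{ij}v_{ij}\psi(e_{ij}),\qquad b_k=\sum_{j\ne l}E\big[A_jA_l\,x_j\psi(e_l)K(t_j,t_l)\big].$$

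The vector $b_k$ is the quantile counterpart of the least squares bias in [15]. Let (b′) be condition (b) with its bound on $k$ relaxed to $k\le n^{1-c}$. Put $\mu_n=n^{-1/2}k^{1/(1+\gamma)}$ under (b′), and $\mu_n=0$ under (a) or (c).

LEMMA 7.4. *Let Assumptions 1–4 and one of* (a), (b′), (c) *hold, with $k\gg n^{1/(4r)}$. For either score vector,*

$$n^{-1/2}\sum_{ij}x_{ij}a(z_{ij};\mathcal C_n)=Z_n-n^{-1/2}b_k+o_p(1+\mu_n),$$

*and $n^{-1/2}|b_k|\le C\mu_n+o(1)$.*

PROOF. Choose a spline $\eta_k$ within $Ck^{-r}$ of $\eta$. Since the scores are orthogonal to splines,

$$\sum xa=\sum v\psi(e)+\sum(\eta-\eta_k)a-\sum v\,\ell_{\mathcal C_n}+\sum vR. \tag{7.14}$$

By (7.2) and (7.4), $\sum|a-\psi(e)|=O_p(n\delta)$. The second term is therefore $O_p(n^{1/2}k^{-r}+n\delta k^{-r})=o_p(n^{1/2})$.

The third sum equals $n^{-1}\sum_{i,i'}Q_{ii'}$, where

$$Q_{ii'}=\sum_{j,l}A_{ij}A_{i'l}\,v_{ij}K(t_{ij},t_{i'l})\psi(e_{i'l}).$$

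For $i\ne i'$, the conditional mean of $Q_{ii'}$ given either subject is zero, and $E|Q_{ii'}|^2\le Ck$ by (7.1). Also $EQ_{ii}=b_k$ and $E|Q_{ii}|^2\le Ck^2$. The third sum is thus $b_k+O_p(k^{1/2})$.

We always have $|b_k|\le C\sum_{j\ne l}E|K(t_j,t_l)|\le Ck$, which suffices under (a). Under Assumption 5, splitting on $\{\Lambda\le L\}$ gives

$$E|K(t_j,t_l)|\le C\{L+kP(\Lambda>L)\}.$$

Take $L=k^{1/(1+\gamma)}$ under (b′) and $L=k^{1/2}$ under (c) to obtain the bound on $b_k$.

The last term of (7.14) is $o_p(n^{1/2})$ under (a) by Lemma 7.2, and under (c) by (7.13). Under (b′) we use both bounds. Let $\chi=I\{\Lambda\le L\}$. Let $\bar v(t)$ be the mean of $v_j$ among attended visits at time $t$ with $\chi=1$, taken to be zero where undefined. This function is bounded uniformly in $L$. Split $A_jv_j$ into the centered weights

$$u_j=A_j\chi\{v_j-\bar v(t_j)\},\qquad u_j'=A_j(1-\chi)v_j+A_j\chi\bar v(t_j).$$

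For $u$ we have $\sigma^2\le CE(\Lambda\chi)\le CL^{1-\gamma}$. For $u'$ we have $m\le CL^{-\gamma}$, because the centering of $A_jv_j$ gives

$$E\sum_jA_j\chi|\bar v(t_j)|=-E\sum_jA_j(1-\chi)v_j\operatorname{sign}\bar v(t_j)\le CP(\Lambda>L).$$

We may assume $k\ge n^{3/7}$, since otherwise (a) applies. Then $\zeta\le2\varepsilon^{3/4}$. Applying (7.13) to $u$ and Lemma 7.2 to $u'$ gives

$$n^{-1/2}\sum vR=O_p\big(\delta^{1/2}+\varepsilon^{3/4}L^{(1-\gamma)/2}+n^{1/2}\varepsilon L^{-\gamma}\big).$$

With $L=k^{1/(1+\gamma)}\varepsilon^{-1/2}$, the last two terms equal $\mu_n\varepsilon^{\gamma/4}(\log n)^{1/2}$ and $\mu_n\varepsilon^{\gamma/2}\log n$. Both are $o(\mu_n)$ because $k\le n^{1-c}$. □

The remaining steps use contiguity and monotonicity, in the manner of Jurečková [14]. Let $a_{ij}(\beta)$ be the shortest rank score vector for the spline fit to $Y_{ij}-x_{ij}^\top\beta$.

LEMMA 7.5. *Under the conditions of Lemma 7.4, for each fixed $\theta$,*

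$$n^{-1/2}\sum_{ij}x_{ij}a_{ij}(\beta_0+n^{-1/2}\theta)=Z_n-n^{-1/2}b_k-f_0\Omega\theta+o_p(1+\mu_n).$$

PROOF. Put $\beta_n=\beta_0+n^{-1/2}\theta$. Keeping $\eta$ and $b_k$ at their values under $\beta_0$, define

$$\mathcal D_n(\beta)=n^{-1/2}\Big[b_k+\sum_{ij}\big\{x_{ij}a_{ij}(\beta)-(x_{ij}-\eta(t_{ij}))\psi(Y_{ij}-g(t_{ij})-x_{ij}^\top\beta)\big\}\Big].$$

Generate a second data set with parameter $\beta_n$ from the same $\omega_i$, and call its regressors $x_{ij}^n$. Its cloud at $\beta_n$ is again $\mathcal C_n$. The regressors are polynomials in the parameter with square-integrable coefficients, so $\sum|x^n-x|^2=O_p(1)$. The value of $\mathcal D_n(\beta_n)$ on the second data set differs from that of $\mathcal D_n(\beta_0)$ on the first by

$$n^{-1/2}\sum(x^n-x)(a-\psi(e))=O_p(\delta^{1/2}).$$

By Lemma 7.4, $\mathcal D_n(\beta_n)=o_p(1+\mu_n)$ under $\beta_n$.

Given $(\mathbf t,A,U)$, a subject has density $\prod_{j:A_j=1}f(Y_j-g(t_j)-x_j^\top\beta)$. Its square root is continuously differentiable in $\beta$. Its Fisher information is a finite multiple of $E_\beta\sum_jA_jx_jx_j^\top$, which is continuous in $\beta$. These facts imply differentiability in quadratic mean, and hence mutual contiguity of the samples under $\beta_n$ and $\beta_0$ ([18], Lemma 7.6, Theorem 7.2 and Example 6.5). Thus $\mathcal D_n(\beta_n)=o_p(1+\mu_n)$ under $\beta_0$ as well.

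Finally, under $\beta_0$, consider $n^{-1/2}\sum v\{\psi(e-n^{-1/2}x^\top\theta)-\psi(e)\}$. By dominated convergence, its mean tends to $-f_0\Omega\theta$ and its variance tends to zero. □

PROOF OF THEOREM 3.1. In all three cases $\mu_n\to0$ and $n^{-1/2}b_k\to0$. Each $\psi(e_j)$ is centered and independent of $v_j$ and of all earlier terms. Therefore $Z_n\to N(0,\tau(1-\tau)\Omega)$.

Let $\mathcal A_n(\theta)$ be the set of values of $n^{-1/2}\sum xa$ over all rank score vectors of the spline fit at $\beta_0+n^{-1/2}\theta$. Convexity of $\rho$ and orthogonality to splines give

$$(y-y')^\top(\theta-\theta')\le0\qquad\text{for }y\in\mathcal A_n(\theta),\ y'\in\mathcal A_n(\theta'). \tag{7.15}$$

We claim that, for every $C_0$,

$$\sup_{|\theta|\le C_0}\ \sup_{y\in\mathcal A_n(\theta)}|y-Z_n+f_0\Omega\theta|=o_p(1). \tag{7.16}$$

From any subsequence, extract another along which the remainder in Lemma 7.5 tends to zero almost surely at all rational points. Let $\theta_n\to\theta$ and $y_n\in\mathcal A_n(\theta_n)-Z_n$. If $y_n$ were unbounded, (7.15) would give a unit vector $y^*$ with $y^{*\top}(\theta-\theta')\le0$ for all rational $\theta'$, which is impossible. Any limit point $y$ satisfies $(y+f_0\Omega\theta')^\top(\theta-\theta')\le0$ for all $\theta'$. Hence $y=-f_0\Omega\theta$, proving (7.16).

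Let $\hat\theta$ and $\tilde\theta=(0,\tilde\theta_2)$ correspond to the unrestricted and null fits. Then $0\in\mathcal A_n(\hat\theta)$ and $(S_n,0)\in\mathcal A_n(\tilde\theta)$. For large $C_0$, (7.16) shows that, with high probability, $y^\top\theta<0$ for all $|\theta|=C_0$ and $y\in\mathcal A_n(\theta)$. By (7.15), both $\hat\theta$ and $\tilde\theta$ then lie inside this sphere. Consequently,

$$\hat\theta=(f_0\Omega)^{-1}Z_n+o_p(1),\qquad S_n=Z_{n1}-\Omega_{12}\Omega_{22}^{-1}Z_{n2}+o_p(1).$$

It remains to treat $V_n$. We have $(I-\Pi)x=v-\Pi v+(I-\Pi)(\eta-\eta_k)$. On $\mathcal G_n$, the squared Euclidean norm of $\Pi v$ is at most $C(k/n)\sum_\nu|\sum_{ij}B_\nu(t_{ij})v_{ij}|^2$, which has mean $O(k)$. Hence $n^{-1}x^\top(I-\Pi)x\to\Omega$, and

$$V_n\to\tau(1-\tau)(\Omega_{11}-\Omega_{12}\Omega_{22}^{-1}\Omega_{21})$$

in probability. This proves (3.1) and the limit of $T_n$.

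If $H_0$ specifies all of $\beta_0$, Lemma 7.4 for the second score vector gives the limit of $T_n^s$. If the regressors are bounded, the bound on $\hat\Gamma^{-1}$ and the convergence just proved give $\max|\hat x_{ij}|=O_p(1)$. Almost surely, the number of zero residuals is at most the number of fitted parameters. Indeed, given the times, attendance and $U_i$, the response vectors admitting more zeros lie in finitely many polynomial images of lower-dimensional spaces. The two versions of $S_n$ therefore differ by $O_p(k/\sqrt n)$, which is $o_p(1)$ under (a). □

7.2. *Proof of Theorem 4.1.* The marginal density in (4.1) is $\frac12(\alpha+1)\{t^\alpha+(1-t)^\alpha\}$, which is bounded away from zero and infinity. Given $(\mathbf t,A)$, each regressor has law $F$. Thus $\eta$ is constant, $\Omega=\operatorname{Var}(e)$, and Assumptions 1–5 hold. Also $\Lambda\le\alpha|t_1-t_2|^{\alpha-1}$ and $P(|t_1-t_2|\le y)\le(\alpha+1)y^\alpha$. This gives the tail bound, since $\alpha/(1-\alpha)=\gamma$.

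When both visits are attended, the later regressor is the earlier error. Hence

$$b_k=\tfrac14E\rho(e)\,EK(t_1,t_2)=\tfrac18\alpha(\alpha+1)\,E\rho(e)\operatorname{tr}(\Gamma^{-1}\Xi),$$

where $E\rho(e)>0$ and $\Xi=\iint B(s)B(t)^\top|s-t|^{\alpha-1}\,ds\,dt$.

The function $|u|^{\alpha-1}$ is a positive multiple of $\int_0^\infty y^{-\alpha}e^{-y|u|}\,dy$, a mixture of positive definite functions. Therefore $\Xi$ is nonnegative definite. Its diagonal entries are of order $k^{-1-\alpha}$, because $0\le B_\nu\le1$ and both the integral of $B_\nu$ and the length of its support are of order $1/k$. All eigenvalues of $\Gamma^{-1}$ are of order $k$. It follows that

$$b_k\asymp k\operatorname{tr}\Xi\asymp k^{1-\alpha},\qquad\text{that is,}\qquad n^{-1/2}b_k\asymp\mu_n.$$

By Lemma 7.4 and the convergence of $V_n$, each version of the statistic equals

$$\frac{\{Z_n-n^{-1/2}b_k+o_p(1+\mu_n)\}^2}{\tau(1-\tau)\Omega+o_p(1)}.$$

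This holds for every choice of rank scores, since by (7.15) they are bracketed by the expansions of Lemma 7.5 at arbitrarily small positive and negative $\theta$. The claims about the test follow by passing to subsequences on which $n^{-1/2}b_k$ converges in $[0,\infty]$.

If $\mu_n$ is bounded, the proof of Theorem 3.1, with $Z_n-n^{-1/2}b_k$ in place of $Z_n$, gives

$$\sqrt n\hat\beta=(f_0\Omega)^{-1}(Z_n-n^{-1/2}b_k)+o_p(1).$$

If $\mu_n\to\infty$, the score in Lemma 7.5 is negative with probability tending to one at each fixed $\theta$. Then (7.15) forces $\sqrt n\hat\beta\le\theta$. This proves the claims about $\hat\beta$. □

7.3. *Proof of Theorem 5.1.* (i) Let $G(z;\mathcal C)$ be the difference of scores in $\mathcal E_n$. It is bounded by one. For $0<y<1$,

$$|G|\le I\{|e|\le y\}+y^{-1}\min\{1,|\hat g-g|(t)\}.$$

Consistency therefore gives $E\sum_{ij}|G(z_{ij};\mathcal C_n)|=o(n)$. By the fourth moment bound on $v$, the terms with $i=i'$ contribute $o(n)$ to $E(\sum vG)^2$.

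Put $\bar H(t,t')=\iint|G(z;\mathcal C_n+z+z')|\,dF(e)\,dF(e')$. Apply (7.11) with the uncentered weights $u_j=A_j$ and with $\Phi=|G(z;\mathcal C)|$. The left side is $o(n^2)$. On the right, $Ew=p$ and $\int Ew^2<\infty$, so

$$n^{-2}\sum_{i\ne i'}w(t,\omega_i)w(t',\omega_{i'})\to p(t)p(t')\quad\text{in }L^2(dt\,dt'\,dP).$$

Since $0\le\bar H\le1$ and $p$ is bounded below, $\iint E\bar H\to0$.

Now use the centered weights $A_jv_j$ and $\Phi=G(z;\mathcal C)G(z';\mathcal C)$. Here $\sigma^2\le CE\Lambda$ and $H^2\le\bar H$. By Lemma 7.3, the terms with $i\ne i'$ also total $o(n)$. Thus $E|\mathcal E_n|^2\to0$.

(ii) Take $\tau=1/2$, standard normal errors, $g=0$, $\beta_0=0$, $Y_0=0$ and $x_j=Y_j^-$, with attendance decided by independent fair coins. Then $\eta=0$, $\Omega=1/4$, and Assumptions 1–5 hold.

Let $\kappa$ be $\min(h,\log n)$, rescaled so that $\int\kappa^2=1$, and set $\kappa(0)=0$. Then

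$$I_n=\int\kappa h\ \ge\ \Big\{\int\min(h,\log n)^2\Big\}^{1/2}\to\infty.$$

Define

$$\hat g(t)=(nI_n)^{-1/2}\sum_{ij}\kappa(t-t_{ij})\operatorname{sign}(Y_{ij}).$$

Let $\hat g^i$ and $\hat g^{ii'}$ omit the indicated subjects. We have $E\hat g^i(t)^2\le1/I_n$ and $\|\hat g-\hat g^i\|=O(n^{-1/2}\log n)$, so $\hat g$ is consistent.

Only subjects attending both visits contribute to $\mathcal E_n$. For such a subject, let $e_i^-$ be the earlier error and $(t_i^+,e_i^+)$ the later point. Then

$$\hat g(t_i^+)=\hat g^i(t_i^+)+d_i\operatorname{sign}(e_i^-),\qquad d_i=(nI_n)^{-1/2}\kappa(t_{i1}-t_{i2}),$$

and $Ed_i=(I_n/n)^{1/2}$. It follows that $n^{1/2}\mathcal E_n=\sum W_i-\sum N_i$ almost surely, where

$$W_i=e_i^-\{\psi(e_i^+-\hat g^i(t_i^+))-\psi(e_i^+)\},$$

$$N_i=|e_i^-|\,I\{e_i^+\text{ lies between }\hat g^i(t_i^+)\text{ and }\hat g(t_i^+)\},$$

and both are zero for other subjects.

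Each $W_i$ has conditional mean zero given the other subjects, and $EW_i^2\le CI_n^{-1/2}$. Omitting subject $i'$ changes $W_i$ only if $e_i^+$ is within $(nI_n)^{-1/2}\sum_{j,l}\kappa(t_{ij}-t_{i'l})$ of $\hat g^{ii'}(t_i^+)$. Since $\int\kappa^2=1$, identity (7.10) gives $|EW_iW_{i'}|\le C/(nI_n)$. Hence $\sum W_i=o_p(n^{1/2})$.

The interval in $N_i$ has length $d_i$. Conditionally on the times of subject $i$ and on $e_i^-$, it lies in $[-1,1]$ with probability at least $1/2$. Thus $EN_i\ge c(I_n/n)^{1/2}$ and $EN_i^2\le C(I_n/n)^{1/2}$. The interval depends on $e_{i'}^+$ only through its sign. Given all variables except $e_i^+$ and $e_{i'}^+$, the event $N_iN_{i'}\ne0$ therefore confines these two errors to fixed sets of lengths at most $2d_i$ and $2d_{i'}$. Hence $EN_iN_{i'}\le CI_n/n$.

By the Paley–Zygmund inequality, $\sum N_i\ge c(nI_n)^{1/2}$ with probability bounded away from zero. Since $I_n\to\infty$, $\mathcal E_n$ is not bounded in probability. □
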